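# HADAMARD GRAPHS AS LIMITS ON TIED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign-rank does not determine the dimension an attention head needs for a Hadamard graph. In the threshold model with queries tied to keys, Forster's theorem gives dimension at least $\sqrt n-3$ for the graph of any symmetric Hadamard matrix of order $n$. We improve the exponent for two families whose sign-rank is only $O(\sqrt n)$. The Sylvester graph needs dimension $\Omega(n^{1/2+1/1460})$; the proof uses the polynomial Freiman–Ruzsa theorem. A Hadamard matrix built from $\sqrt n\times\sqrt n$ blocks of rank one, with negative semidefinite diagonal blocks and random signs on the others, needs dimension $\Omega(n^{2/3}/\log^{4/3}n)$ with high probability. The complement of its graph is realizable in dimension $2\sqrt n-1$, so no bound valid for all Hadamard graphs exceeds $2\sqrt n$. Both lower bounds concern exact realization, and they hold at every threshold and precision.

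## 1 INTRODUCTION

Tying queries to keys has a polynomial cost even on graphs with the smallest possible spectral norm. Following Anonymous (2026), a *threshold head* gives each token one vector in $\mathbb R^d$ and joins two tokens when their inner product reaches a fixed threshold. Write $\dim G$ for the least $d$ at which such a head realizes $G$. A symmetric sign matrix $M$ defines a graph $G(M)$ whose edges are its off-diagonal entries $+1$.

Anonymous (2026, Theorem 4.1) deduces from Forster's sign-rank bound that
$$\dim G(M)+1\ \ge\ \frac{n}{\|M\|+2}.$$
This is strongest for Hadamard matrices, where it gives $\sqrt n-3$, and the example named there is the Sylvester matrix. That paper also observes that the spectral argument cannot pass $\sqrt n$.

We ask whether $\sqrt n$ is the right order for these graphs. The passage to sign-rank discards the fact that the scores of a tied head form a positive semidefinite matrix. For some Hadamard graphs this loses at most a factor of about two. For others, including the Sylvester graph, it loses a power of $n$.

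### 1.1 OUR RESULTS

**The Sylvester Graph.** Let $S_n$ be the matrix $((-1)^{x\cdot y})_{x,y\in\mathbb F_2^m}$, where $n=2^m$.

**Theorem 1.1** (restated as Theorem 3.4). *There is an absolute constant $c>0$ such that $\dim G(S_n)\ge c\,n^{1/2+1/1460}$.*

**Random Block Signs.** A larger exponent is available for a classical family. Split $n=r^2$ tokens into $r$ classes of size $r$. A *block Hadamard matrix* (Definition 2.2) is assembled from $r$ Hadamard matrices of order $r$. Its blocks have rank one, its diagonal blocks are negative semidefinite, and each pair of distinct classes carries one free sign.

**Theorem 1.2** (restated as Theorem 4.4). *Fix any $r$ Hadamard matrices of order $r\ge4$, and let $M$ be their block Hadamard matrix with independent uniform signs. With probability at least $1-1/r$,*
$$\dim G(M)\ \ge\ c\,n^{2/3}/\log^{4/3}n,$$
*where $c>0$ is absolute.*

These graphs can be taken strongly regular. Theorem 4.4 also covers symmetric score forms with some negative eigenvalues. It shows that, with the same probability, reaching dimension $O(\sqrt n)$ takes $\Omega(n^{1/4}/\log^2n)$ of them.

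**Complements and Untied Heads.** A short construction shows that neither theorem can be proved through sign-rank.

**Proposition 1.3** (restated as Proposition 5.1). *For every block Hadamard matrix $M$ of order $n$, the complement of $G(M)$ has dimension at most $2\sqrt n-1$. Heads with separate queries and keys realize $G(M)$ in dimension $2\sqrt n-1$, and realize $G(S_n)$ in dimension less than $3\sqrt n$.*

Thus, for most sign choices, the spectral bound is sharp up to a factor $2+o(1)$ for $-M$ and too small by a factor of at least $n^{1/6-o(1)}$ for $M$.

### 1.2 OUR TECHNIQUES

**Obtuse Families.** Unit vectors with pairwise nonpositive inner products have a Gram matrix of norm at most $2$. Hence no vector correlates strongly with many of them. Both proofs find many such families, up to sign changes of the vectors. Low dimension, on the other hand, forces many strong correlations.

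**Energy Against Evasion.** Suppose the Sylvester graph has a head of dimension near $\sqrt n$. Then some vector correlates strongly with a set $T$ of nearly $\sqrt n$ others. A fourth moment shows that $T$ has large additive energy, so much of it lies in a coset of a small subspace. Obtuseness shows that a coset of a subspace $U$ contains only about $\sqrt{|U|}$ points of $T$. These conclusions conflict.

**A Mixed Norm.** For Theorem 1.2 we measure a vector by the $\ell_2$ norm of its $\ell_1$ norms on the classes. Obtuseness makes the rows of the score matrix $N$ small in this norm. A chaining argument shows that the quadratic form of $M$ is small on all such vectors. Together these bound $\operatorname{tr}N^3$, and hence the rank of $N$.

### 1.3 OTHER RELATED WORK

**Dot-Product Dimension.** The parameter goes back to Reiterman et al. (1989) and Fiduccia et al. (1998). Balanced complete bipartite graphs have linear dot-product dimension and constant sign-rank, so the two parameters are known to differ on highly structured graphs. That example rests on large independent sets, whereas independent sets in a Hadamard graph have size $O(\sqrt n)$. We know of no published lower bound of order greater than $\sqrt n$ for the graphs treated here.

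**Ranks of Hadamard Matrices.** Hatami et al. (2022) study the limits of Forster's (2002) method. Bindua et al. (2026) show that the approximate sign-rank of $S_n$ is subpolynomial. Lee et al. (2017) bound the PSD rank of the inner product matrix by $O(\sqrt n)$. PSD rank is a different parameter from ours, but their splitting of the inner product into two halves also underlies Proposition 5.1. The block matrices come from Wallis (1971) and Fon-Der-Flaass (2002). Cameron & Stark (2002) randomized that construction to obtain strongly regular graphs with extension properties.

**Sources of the Methods.** Passing from a biased inner product to a subspace follows the approximate duality method (Ben-Sasson et al., 2014). Covering that subspace by isotropic pieces is familiar from stabilizer testing (Arunachalam & Dutt, 2025; Bao et al., 2025). Our chaining argument uses Maurey's sampling method as in work on restricted isometries (Rudelson & Vershynin, 2008; Bourgain, 2014; Haviv & Regev, 2016). Bounding dimension through the cube of a Gram matrix goes back at least to Rosenfeld (1991). Lemma 4.1 is a symmetric relative of Forster's rescaling.

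### 1.4 DISCUSSION

The results separate two costs of representing a relation. Sign-rank measures the cost with separate queries and keys, which is $\Theta(\sqrt n)$ for every graph in our theorems. The remaining cost comes from tying them.

The lower bounds need exact realization. Negating the diagonal blocks of a block Hadamard matrix changes a $1/\sqrt n$ fraction of its entries, and Proposition 5.1 then gives dimension $2\sqrt n-1$. That construction uses coordinates as small as $2^{-\Theta(n)}$, so it makes no claim about bounded precision.

### 1.5 OPEN PROBLEMS

**The Sylvester Exponent.** We have not optimized the constant $1/1460$. Is $\dim G(S_n)=n^{1-o(1)}$?

**The Extremal Hadamard Graph.** For $n$ a power of four, the least dimension of a Hadamard graph is $\Theta(\sqrt n)$. The greatest lies between $n^{2/3-o(1)}$ and $n$, and we do not know its exponent.

## 2 PRELIMINARIES

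### 2.1 HEADS AND SIGN MATRICES

We write $\|N\|$ for the spectral norm, $\|N\|_F$ for the Frobenius norm, $N_x$ for row $x$, and $|N|$ for the entrywise absolute value. The all-ones matrix is $J$. The letters $c,C$ denote positive absolute constants, except where $c$ indexes a class.

**Definition 2.1.** A *symmetric head* of dimension $d\ge1$ consists of vectors $\varphi(x)\in\mathbb R^d$, a symmetric $d\times d$ matrix $W$, and a threshold $\tau\in\mathbb R$. It joins distinct tokens $x,y$ when $\varphi(x)^\top W\varphi(y)\ge\tau$. Its *index* is the number of negative eigenvalues of $W$. A threshold head is the case $W=I$.

A real symmetric matrix $N$ *agrees* with a sign matrix $M$ if $M_{xy}N_{xy}\ge0$ for all $x\ne y$. A Hadamard matrix of order $n$ is a sign matrix with $MM^\top=nI$.

### 2.2 BLOCK HADAMARD MATRICES

**Definition 2.2.** Let $H_1,\dots,H_r$ be Hadamard matrices of order $r$. Let $\eta$ be a symmetric $r\times r$ sign matrix with $\eta_{aa}=-1$ for all $a$. Their *block Hadamard matrix* is indexed by $[r]\times[r]$ and has entries
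$$M\big((a,b),(c,e)\big)=\eta_{ac}\,H_a(b,c)\,H_c(e,a).$$
The *class* $a$ is $\{a\}\times[r]$.

**Fact 2.3** (Wallis, 1971; Fon-Der-Flaass, 2002; proved in Appendix A). *The matrix $M$ is a symmetric Hadamard matrix of order $n=r^2$. If column $a$ of $H_a$ is all ones for each $a$, then $G(M)$ is strongly regular.*

The condition on the columns can always be arranged by negating rows of the $H_a$.

We write $N_{ac}$ for the block of $N$ between classes $a$ and $c$, and $g_a$ for the restriction of $g\in\mathbb R^n$ to class $a$. The mixed norm is
$$\|g\|_{1,2}=\Big(\sum_a\|g_a\|_1^2\Big)^{1/2}\ \ge\ \|g\|_2 .$$

### 2.3 ADDITIVE STRUCTURE

For a subset $T$ of a finite vector space over $\mathbb F_2$, the *energy* $E(T)$ counts the solutions of $z_1+z_2=z_3+z_4$ in $T^4$. We use the Balog–Szemerédi–Gowers theorem and the polynomial Freiman–Ruzsa theorem in the following forms.

**Fact 2.4** (Reiher & Schoen, 2024, Theorem 1.2). *If $K\ge1$ and $E(T)\ge|T|^3/K$, then some $A\subseteq T$ satisfies $|A|\ge\frac12K^{-1/2}|T|$ and $|A+A|\le CK^4|A|$.*

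**Fact 2.5** (Gowers et al., 2025; exponent from Liao, 2024, Theorem 2). *If $A$ is nonempty and $|A+A|\le K|A|$, then $A$ is covered by at most $2K^9$ cosets of a subspace $U$ with $|U|\le|A|$.*

## 3 THE SYLVESTER GRAPH

Let $n=2^m$ with $m\ge5$, and put $q=\lfloor(m-3)/2\rfloor$. Let $V$ be the space of even-weight vectors in $\mathbb F_2^{2q+1}$. The dot product is alternating on $V$. It is also nondegenerate there, because the all-ones vector has odd weight. Put
$$\omega(x,y)=(-1)^{x\cdot y},\qquad \rho=|V|^{1/2}=2^q\ge\sqrt n/4 .$$
The matrix $\omega$ on $V$ has unit diagonal and norm $\rho\ge2$.

The first step cancels the threshold by taking differences.

**Lemma 3.1** (removing the threshold; proved in Appendix A). *If a threshold head of dimension $d$ realizes $G(S_n)$, then there are unit vectors $v_x\in\mathbb R^d$, $x\in V$, whose Gram matrix $N$ agrees with $-\omega$.*

Fix such vectors and set $\varepsilon=\rho/(4d)$. Low dimension forces one row of $N$ to have many large entries.

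**Lemma 3.2** (a heavy row; proved in Appendix A). *We have $\varepsilon\le1$, and for some $x\in V$ the set $T=\{y:|N_{xy}|\ge\varepsilon\}$ has at least $2\varepsilon\rho$ elements.*

This set has many additive quadruples but meets every coset sparsely.

**Lemma 3.3** (energy and evasion; proved in Appendix A). *The set $T$ has the following properties.*

1. *If $\varepsilon^3\rho\ge2$, then $E(T)\ge\varepsilon^{10}|T|^3/4$.*
2. *Every coset of every subspace $U\le V$ contains at most $4\varepsilon^{-2}|U|^{1/2}$ points of $T$.*

By Facts 2.4 and 2.5, both properties can hold only when $\varepsilon$ is polynomially small.

**Theorem 3.4** (restatement of Theorem 1.1; proved in Appendix A). *Every threshold head realizing $G(S_n)$ has dimension at least $c\,n^{1/2+1/1460}$.*

## 4 RANDOM BLOCK SIGNS

For general $H_a$, differences need not cancel the threshold. We treat it as one additional negative eigenvalue.

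Write a symmetric matrix as $N=P-Q$, where $P$ and $Q$ are its positive and negative spectral parts. Both are positive semidefinite, and $PQ=0$. Call $N$ *balanced* if $P+Q$ has unit diagonal.

**Lemma 4.1** (balancing; proved in Appendix A). *If a real symmetric matrix $N$ has no zero on its diagonal, then $DND$ is balanced for some positive diagonal matrix $D$.*

The next lemma is the only place where the sign of the diagonal blocks enters the lower bound.

**Lemma 4.2** (rows in the mixed norm; proved in Appendix A). *Let $M$ be a block Hadamard matrix with $r\ge2$. Suppose $N$ is balanced, agrees with $M$, and has at most $j$ negative eigenvalues, where $j\ge1$. Then*
$$\|N\|\le2r\qquad\text{and}\qquad\sum_x\|N_x\|_{1,2}^2\le64j^2r^3 .$$

The spectral estimate $|g^\top Mg|\le r\|g\|_2^2$ improves on vectors of small mixed norm.

**Lemma 4.3** (mixed-norm estimate; proved in Appendix A). *Fix $H_1,\dots,H_r$ with $r\ge4$, and choose the signs $\eta_{ac}$, $a<c$, independently and uniformly. With probability at least $1-1/r$, every $g\in\mathbb R^n$ satisfies*
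$$|g^\top Mg|\le C\sqrt r\,(\log r)^2\,\|g\|_2\,\|g\|_{1,2}.$$

Combining the two lemmas bounds the third moment of the spectrum of $N$.

**Theorem 4.4** (restatement of Theorem 1.2; proved in Appendix A). *In the setting of Lemma 4.3, the following holds with probability at least $1-1/r$. For every integer $j$ with $1\le j\le r/4$, every symmetric head of index less than $j$ that realizes $G(M)$ has dimension*
$$d\ \ge\ c\,\frac{(n/j)^{2/3}}{\log^{4/3}n}.$$
*The case $j=1$ includes all threshold heads.*

## 5 COMPLEMENTS AND UNTIED HEADS

The complement of $G(M)$ is $G(-M)$, and the diagonal blocks of $-M$ are positive semidefinite. A single coordinate can then serve all pairs of classes $a,c$ with the same sum $a+c$.

**Proposition 5.1** (restatement of Proposition 1.3; proved in Appendix A). *For every block Hadamard matrix $M$ there are vectors $\varphi(x)\in\mathbb R^{2r-1}$ with*
$$\operatorname{sign}\langle\varphi(x),\varphi(y)\rangle=-M_{xy}\qquad\text{for all }x,y.$$
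*Hence $\dim G(-M)\le2\sqrt n-1$. With separate queries and keys, $G(M)$ is realized in dimension $2\sqrt n-1$, and $G(S_n)$ in dimension less than $3\sqrt n$.*

**Remark 5.2.** The same vectors with $W=-I$ form a symmetric head for $G(M)$ of dimension and index $2r-1$. Some restriction on the index in Theorem 4.4 is therefore necessary.

## AI USE STATEMENT

Claude (Anthropic) developed the proofs and wrote this paper. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

There are no experiments. Apart from standard linear algebra and Hoeffding's inequality, the proofs in Appendix A rely only on Facts 2.4 and 2.5.

## REFERENCES

Anonymous. Infinite graphs as limits on attention. Submitted to ICLR 2027, 2026.

S. Arunachalam and A. Dutt. Polynomial-time tolerant testing stabilizer states. In *STOC*, 2025.

Z. Bao, P. van Dordrecht, and J. Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. In *STOC*, 2025.

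E. Ben-Sasson, S. Lovett, and N. Ron-Zewi. An additive combinatorics approach relating rank to communication complexity. *Journal of the ACM*, 61(4), 2014.

R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*. Springer, 2014.

P. J. Cameron and D. Stark. A prolific construction of strongly regular graphs with the n-e.c. property. *Electronic Journal of Combinatorics*, 9:R31, 2002.

C. M. Fiduccia, E. R. Scheinerman, A. Trenk, and J. S. Zito. Dot product representations of graphs. *Discrete Mathematics*, 181:113–138, 1998.

D. G. Fon-Der-Flaass. New prolific constructions of strongly regular graphs. *Advances in Geometry*, 2, 2002.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

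W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Annals of Mathematics*, 201(2), 2025.

H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. In *APPROX/RANDOM*, 2022.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *SODA*, 2016.

T. Lee, Z. Wei, and R. de Wolf. Some upper and lower bounds on PSD-rank. *Mathematical Programming*, 162, 2017. arXiv:1407.4308.

J.-J. Liao. Improved exponent for Marton's conjecture in $\mathbb F_2^n$. arXiv:2404.09639, 2024.

C. Reiher and T. Schoen. Note on the theorem of Balog, Szemerédi, and Gowers. *Combinatorica*, 44, 2024. arXiv:2308.10245.

J. Reiterman, V. Rödl, and E. Šiňajová. Embeddings of graphs in Euclidean spaces. *Discrete & Computational Geometry*, 4:349–364, 1989.

M. Rosenfeld. Almost orthogonal lines in $E^d$. In *Applied Geometry and Discrete Mathematics*. American Mathematical Society, 1991.

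M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61(8), 2008.

W. D. Wallis. Construction of strongly regular graphs using affine designs. *Bulletin of the Australian Mathematical Society*, 4, 1971.

## A DEFERRED PROOFS

**Proof of Fact 2.3.** Symmetry is immediate. The inner product of rows $(a,b)$ and $(a',b')$ is
$$\sum_c\eta_{ac}\eta_{a'c}H_a(b,c)H_{a'}(b',c)\sum_eH_c(e,a)H_c(e,a').$$
The inner sum is $r$ if $a=a'$ and zero otherwise. For $a=a'$, the whole expression is $r^2$ if $b=b'$ and zero otherwise. Thus $M^2=nI$.

Suppose column $a$ of each $H_a$ is all ones. Then the diagonal blocks are $-J$, and all other blocks have zero row sums. So $MJ=-rJ$, and the adjacency matrix $A=(M+J)/2$ satisfies
$$A^2=\frac{r^2}{4}I+\frac{r^2-2r}{4}J .$$
The graph is therefore strongly regular. □

**Proof of Lemma 3.1.** Regard $V$ as a subspace of $\mathbb F_2^{m-2}$, appending a zero coordinate if necessary. For $x\in V$, let $10x$ and $01x$ be the tokens obtained by prefixing two bits. Put
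$$u_x=\varphi(10x)-\varphi(01x),\qquad s(X,Y)=\langle\varphi(X),\varphi(Y)\rangle-\tau .$$
For $x\ne y$,
$$\langle u_x,u_y\rangle=s(10x,10y)+s(01x,01y)-s(10x,01y)-s(01x,10y).$$
If $x\cdot y=0$, the first two pairs are nonedges and the last two are edges, so the expression is negative. If $x\cdot y=1$, the roles are exchanged and it is positive. In particular no $u_x$ vanishes. Take $v_x=u_x/\|u_x\|$. □

**Proof of Lemma 3.2.** For $B\subseteq V$, write $\omega_B$ and $N_B$ for the principal submatrices on $B$, and put
$$\Gamma(B)=-\sum_{y,z\in B}\omega(y,z)N_{yz}.$$
The matrix $N$ agrees with $-\omega$, both $N$ and $\omega$ have unit diagonal, and $N_B$ is positive semidefinite with trace $|B|$. For nonempty $B$ this gives
$$\sum_{y,z\in B}|N_{yz}|=2|B|+\Gamma(B),\qquad\Gamma(B)\le\lambda_{\max}(-\omega_B)\,|B|. \tag{1}$$
In particular $\sum_{y,z\in V}|N_{yz}|\le(2+\rho)|V|\le2\rho|V|$.

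Since $N$ has trace $|V|$ and rank at most $d$,
$$\|N\|_F^2\ge|V|^2/d=4\varepsilon\rho|V|.$$
Entries of absolute value less than $\varepsilon$ contribute at most $2\varepsilon\rho|V|$ to this sum. Every other entry contributes at most $1$, so there are at least $2\varepsilon\rho|V|$ other entries. Their existence gives $\varepsilon\le1$, and some row contains at least $2\varepsilon\rho$ of them. □

**Proof of Lemma 3.3.** Let $\sigma_y$ be the sign of $N_{xy}$. For $B\subseteq T$,
$$\varepsilon^2|B|^2\le\Big\langle v_x,\sum_{y\in B}\sigma_yv_y\Big\rangle^2\le\Big\|\sum_{y\in B}\sigma_yv_y\Big\|^2\le\sum_{y,z\in B}|N_{yz}|.$$
Together with (1), this gives
$$\Gamma(B)\ge\varepsilon^2|B|^2-2|B|. \tag{2}$$

*Energy.* If $\varepsilon^3\rho\ge2$, then $\varepsilon^2|T|\ge4$, so $\Gamma(T)\ge\varepsilon^2|T|^2/2$. For $y\in V$ put $f(y)=\sum_{z\in T}\omega(y,z)v_z$. Orthogonality of characters gives
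$$\sum_{y\in V}\|f(y)\|^4=|V|\sum_{\substack{z_1,\dots,z_4\in T\\ z_1+z_2=z_3+z_4}}N_{z_1z_2}N_{z_3z_4}\le\rho^2E(T).$$
By Hölder's inequality,
$$\frac{\varepsilon^2|T|^2}{2}\le\Gamma(T)=-\sum_{y\in T}\langle v_y,f(y)\rangle\le|T|^{3/4}\big(\rho^2E(T)\big)^{1/4}.$$
Hence $E(T)\ge\varepsilon^8|T|^5/(16\rho^2)\ge\varepsilon^{10}|T|^3/4$, using $|T|\ge2\varepsilon\rho$.

*Evasion.* Let $B=T\cap(z+U)$. We may assume $\varepsilon^2|B|\ge4$, since otherwise the claim holds. Let $R=U\cap U^\perp$ be the radical of the form on $U$. The form is alternating, so $U$ contains a subspace $L$ of dimension $(\dim U+\dim R)/2$ on which it vanishes.

The $(u,u')$ entry of $\omega_U^2$ is $|U|$ if $u+u'\in R$ and zero otherwise. Therefore
$$\|\omega_U\|=\sqrt{|U||R|}=|L|.$$
The identity
$$\omega(z+u,z+u')=\omega(z,u)\,\omega(u,u')\,\omega(z,u')$$
shows that translating a set conjugates its submatrix of $\omega$ by a diagonal sign matrix. Thus $\|\omega_B\|\le|L|$, and (1) and (2) give
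$$|L|\ge\varepsilon^2|B|/2 .$$

The same identity shows that $\omega$ is positive semidefinite on every coset of $L$. So $\Gamma\le0$ on subsets of such a coset, and by (2) each coset of $L$ contains at most $2/\varepsilon^2$ points of $T$. Summing over the cosets of $L$ in $z+U$,
$$|B|\le\frac{2|U|}{\varepsilon^2|L|}\le\frac{4|U|}{\varepsilon^4|B|}.$$
Hence $|B|\le2\varepsilon^{-2}|U|^{1/2}$. □

**Proof of Theorem 3.4.** The cases $m<5$ are absorbed in $c$. For $m\ge5$ we show that $\varepsilon^{730}\rho\le C$. If $\varepsilon^3\rho<2$, this follows from $\varepsilon\le1$.

Otherwise apply Fact 2.4 to $T$ with $K=4\varepsilon^{-10}$, as Lemma 3.3 allows. It gives $A\subseteq T$ with
$$|A|\ge\varepsilon^6\rho/2,\qquad|A+A|\le C\varepsilon^{-40}|A|.$$
By Fact 2.5, at most $C\varepsilon^{-360}$ cosets of a subspace of size at most $|A|$ cover $A$. By Lemma 3.3, each contains at most $4\varepsilon^{-2}|A|^{1/2}$ points of $A$. Hence $|A|\le C\varepsilon^{-724}$, and so $\varepsilon^{730}\rho\le C$.

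Finally,
$$d=\frac{\rho}{4\varepsilon}\ge c\,\rho^{1+1/730},$$
and $\rho\ge\sqrt n/4$. □

**Proof of Lemma 4.1.** Write $\|\cdot\|_*$ for the trace norm. On the hyperplane $\sum_xt_x=0$, define
$$D_t=\operatorname{diag}(e^{t_x}),\qquad h(t)=\|D_tND_t\|_* .$$
We have $h(t)\ge\max_xe^{2t_x}|N_{xx}|$, which tends to infinity with $\|t\|$. So $h$ attains its minimum. After rescaling $N$, assume that it does so at $t=0$.

Let $N=P-Q$ be the spectral decomposition. The triangle inequality gives
$$h(t)\le\operatorname{tr}(D_tPD_t)+\operatorname{tr}(D_tQD_t)=\sum_xe^{2t_x}(P+Q)_{xx},$$
with equality at $t=0$. The right side is therefore also minimized at $t=0$ on the hyperplane. Differentiating shows that all the numbers $(P+Q)_{xx}$ are equal. They are positive, and a scalar rescaling makes them $1$. □

**Proof of Lemma 4.2.** For a nonnegative vector $w$, let $D_w=\operatorname{diag}(w)$. Since $N$ agrees with $M$ and $|N_{xx}|\le1$,
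$$w^\top|N|w\le\operatorname{tr}(MD_wPD_w)-\operatorname{tr}(MD_wQD_w)+2\|w\|_2^2. \tag{3}$$
As $\|M\|=r$ and $P+Q$ has unit diagonal, the right side is at most $(r+2)\|w\|_2^2$. Thus
$$\|N\|\le\big\||N|\big\|\le2r,\qquad\operatorname{tr}Q\le2jr .$$

*Diagonal blocks.* Fix a class $a$, and put $q_a=\operatorname{tr}Q_{aa}$ and $B_a=2+3q_a$. Conjugate $N_{aa}$ by the diagonal matrix with entries $H_a(b,a)$. Because $\eta_{aa}=-1$, the result is $\Delta-A$, where $\Delta$ is diagonal with entries in $[-1,1]$ and $A$ is the off-diagonal part of $|N_{aa}|$.

Since $N_{aa}\succeq-Q_{aa}\succeq-q_aI$, we have $A\preceq(1+q_a)I$. The norm of a symmetric matrix with nonnegative entries is its largest eigenvalue, so $\|A\|\le1+q_a$. It follows that
$$\big\||N_{aa}|\big\|\le2+q_a,\qquad\|(P+Q)_{aa}\|=\|N_{aa}+2Q_{aa}\|\le B_a .$$

*Off-diagonal blocks.* Write $N=Y^\top\Sigma Y$, where $Y^\top Y=P+Q$ and $\Sigma$ is a diagonal sign matrix. The columns of $Y$ in class $a$ form a matrix of norm at most $\sqrt{B_a}$. Hence $\|N_{ac}\|\le\sqrt{B_aB_c}$.

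For $a\ne c$ the block $M_{ac}$ has rank one, so $|N_{ac}|$ is obtained from $N_{ac}$ by negating rows and columns. Thus
$$\big\||N_{ac}|\big\|\le\sqrt{B_aB_c},$$
and by the previous step this holds for $a=c$ as well. Consequently
$$\sum_x\|N_x\|_{1,2}^2=\sum_{a,c}\big\||N_{ac}|\mathbf 1\big\|_2^2\le r\Big(\sum_aB_a\Big)^2 .$$
Finally, $\sum_aB_a=2r+3\operatorname{tr}Q\le8jr$. □

**Proof of Lemma 4.3.** By homogeneity, assume $\|g\|_{1,2}=1$. Put
$$\beta_a=\|g_a\|_1,\qquad F(a,c)=\sum_bH_a(b,c)\,g(a,b).$$
Then $\sum_a\beta_a^2=1$, $|F(a,c)|\le\beta_a$, and $\|F\|_F=\sqrt r\,\|g\|_2$.

For an $r\times r$ matrix $A$, define $Z(A)=\sum_{a<c}\eta_{ac}A(a,c)A(c,a)$. We have
$$g^\top Mg=2Z(F)-\sum_aF(a,a)^2,\qquad\sum_aF(a,a)^2\le\sum_a\beta_a|F(a,a)|\le\|F\|_F .$$
It remains to show that $|Z(F)|\le C(\log r)^2\|F\|_F$ for all such $F$ simultaneously.

*Approximating sets.* Let $\ell=\lceil\log_2r\rceil$, and put $\delta_i=2^{-i}$ for $0\le i\le\ell$. We construct sets $\mathcal N_i$ of matrices, independent of $\eta$, with
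$$\ln|\mathcal N_i|\le C4^i(\log r)^2,$$
such that every $F$ has an approximation $F_i\in\mathcal N_i$ satisfying
$$|F_i|\le|F|\quad\text{and}\quad|F_i-F|\le2\delta_i\qquad\text{entrywise.} \tag{4}$$

Take $\mathcal N_0=\{0\}$. For $i\ge1$, let $b_0=\lceil2\ln(2r)\rceil+1$, and first approximate each row of $F$ to within $\delta_i$. If $\beta_a\le\delta_i$, use the zero row. Otherwise choose the integer $h\ge1$ with
$$2^{h-1}\delta_i<\beta_a\le2^h\delta_i .$$
The vector $F(a,\cdot)/(2^h\delta_i)$ lies in the convex hull of the rows of $H_a$ and their negatives. Draw $m_a=b_04^h$ independent signed rows with this mean. By Hoeffding's inequality, a given coordinate of their average errs by more than $2^{-h}$ with probability at most $2e^{-b_0/2}<1/r$. Some outcome is therefore accurate in all $r$ coordinates. Multiply its average by $2^h\delta_i$.

The number of rows drawn in total is
$$\sum_am_a\le4b_0\delta_i^{-2}\sum_a\beta_a^2=4b_04^i .$$
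Each draw is specified by a token and a sign. The list of draws determines the approximating matrix, since $h$ can be recovered from $m_a$. So at most $(2n+1)^{4b_04^i}$ matrices arise.

Now apply $t\mapsto\operatorname{sign}(t)\max(|t|-\delta_i,0)$ to every entry. The resulting matrices satisfy (4), and they form $\mathcal N_i$.

*The union bound.* For $A\in\mathcal N_i$ and $A'\in\mathcal N_{i-1}$, put
$$u_{ac}=A(a,c)A(c,a)-A'(a,c)A'(c,a),\qquad a<c.$$
Hoeffding's inequality gives
$$\Pr\big[\,|Z(A)-Z(A')|>t\|u\|_2\,\big]\le2e^{-t^2/2}.$$
Take $t=C_12^i\log r$ with $C_1$ a large absolute constant. By the bound on $|\mathcal N_i|$, with probability at least $1-1/r$ we have
$$|Z(A)-Z(A')|\le C_12^i(\log r)\,\|u\|_2 \tag{5}$$
for all $1\le i\le\ell$ and all such pairs. Assume this event.

*Summing the levels.* For $A=F_i$ and $A'=F_{i-1}$, (4) gives $|A-A'|\le6\delta_i$ entrywise. Therefore
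$$|u_{ac}|\le6\delta_i\big(|F(a,c)|+|F(c,a)|\big),\qquad\|u\|_2\le9\delta_i\|F\|_F .$$
By (5),
$$|Z(F_i)-Z(F_{i-1})|\le9C_1(\log r)\,\|F\|_F .$$
Also $Z(F_0)=0$, and (4) gives
$$|Z(F)-Z(F_\ell)|\le2\delta_\ell\sum_{a\ne c}|F(a,c)|\le2\delta_\ell\,r\|F\|_F\le2\|F\|_F .$$
Adding the $\ell$ increments and this remainder proves the lemma. □

**Proof of Theorem 4.4.** Assume the event of Lemma 4.3. Write its conclusion as
$$|g^\top Mg|\le\Lambda\sqrt r\,\|g\|_2\|g\|_{1,2},\qquad\Lambda=C(\log r)^2\ge1 .$$

*The score matrix.* Take a symmetric head of dimension $d$ and index less than $j$ that realizes $G(M)$. Nonedges have scores strictly below $\tau$. We may therefore lower $\tau$ slightly, keeping the graph, so that no diagonal score equals $\tau$.

The matrix with entries $\varphi(x)^\top W\varphi(y)-\tau$ then agrees with $M$ and has no zero on its diagonal. It has rank at most $d+1$ and at most $j$ negative eigenvalues. Positive diagonal congruence preserves all of these properties. By Lemma 4.1 we obtain a balanced matrix $N=P-Q$ that has them.

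*The third moment.* Let $w$ be a nonnegative vector, let $\xi$ be a centered Gaussian vector with covariance $P$, and put $g=D_w\xi$. Since $P_{yy}\le1$, we have $\mathbb E|\xi_y\xi_z|\le1$ for all $y,z$. Hence
$$\mathbb E\|g\|_2^2\le\|w\|_2^2,\qquad\mathbb E\|g\|_{1,2}^2\le\|w\|_{1,2}^2 .$$
By Cauchy–Schwarz,
$$|\operatorname{tr}(MD_wPD_w)|=|\mathbb E\,g^\top Mg|\le\Lambda\sqrt r\,\|w\|_2\|w\|_{1,2}.$$
The same bound holds for $Q$. Substituting both in (3),
$$w^\top|N|w\le4\Lambda\sqrt r\,\|w\|_2\|w\|_{1,2}.$$
Apply this to $w=|N_x|$ and sum over $x$. Cauchy–Schwarz and Lemma 4.2 give
$$\operatorname{tr}N^3\le\sum_x|N_x|^\top|N|\,|N_x|\le4\Lambda\sqrt r\,\|N\|_F\cdot8jr^{3/2}=32\Lambda jn\|N\|_F. \tag{6}$$

*The rank.* By Lemma 4.2, $Q$ has at most $j$ nonzero eigenvalues, each at most $2r$. Since $j\le r/4$,
$$\operatorname{tr}Q\le n/2,\qquad\|Q\|_F\le2r\sqrt j,\qquad\operatorname{tr}Q^3\le8jr^3 .$$
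As $\operatorname{tr}(P+Q)=n$, we have $n/2\le\operatorname{tr}P\le n$. With $\Phi=\|P\|_F$, it follows that
$$d+1\ge\operatorname{rank}P\ge\frac{n^2}{4\Phi^2}. \tag{7}$$

If $\Phi\le2r\sqrt j$, then (7) gives $d+1\ge n/(16j)$, which implies the theorem.

Otherwise $\|N\|_F\le2\Phi$ and $\operatorname{tr}Q^3\le4jn\Phi$. By (6),
$$\operatorname{tr}P^3=\operatorname{tr}N^3+\operatorname{tr}Q^3\le68\Lambda jn\Phi .$$
Cauchy–Schwarz on the eigenvalues gives $\Phi^4\le\operatorname{tr}P\cdot\operatorname{tr}P^3$, so $\Phi^3\le68\Lambda jn^2$. Then (7) yields
$$d+1\ge\frac14\Big(\frac{n}{68\Lambda j}\Big)^{2/3}.$$
The theorem follows from $d\ge1$ and $\Lambda=O(\log^2n)$. □

**Proof of Proposition 5.1.** Put $s_a(c)=-\eta_{ac}$ if $a<c$, and $s_a(c)=1$ otherwise. Then $s_a(c)s_c(a)=-\eta_{ac}$ for all $a,c$, including $a=c$. Index the coordinates of $\mathbb R^{2r-1}$ by $t\in\{2,\dots,2r\}$, and set
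$$\varphi(a,b)_t=\begin{cases}2^{-(t-2a)^2}\,s_a(t-a)\,H_a(b,t-a)&\text{if }t-a\in[r],\\[2pt]0&\text{otherwise.}\end{cases}$$

Consider $\langle\varphi(a,b),\varphi(c,e)\rangle$, and note that
$$(t-2a)^2+(t-2c)^2=2(a-c)^2+2(t-a-c)^2 .$$
After multiplication by $4^{(a-c)^2}$, the coordinate $t=a+c$ contributes
$$s_a(c)s_c(a)H_a(b,c)H_c(e,a)=-M\big((a,b),(c,e)\big).$$
The other coordinates together contribute at most $2\sum_{i\ge1}4^{-i^2}<1$ in absolute value. So the inner product is nonzero and has the stated sign.

At threshold $0$, the vectors $\varphi$ realize $G(-M)$. The queries $-\varphi$ and keys $\varphi$ realize $G(M)$.

For the Sylvester matrix, first let $n=r^2$ with $r=2^p$, and identify $[r]$ with $\mathbb F_2^p$. Take $H_a(b,c)=(-1)^{b\cdot c}$ and every $\eta_{ac}=-1$. Then $-M$ has entries $(-1)^{b\cdot c+e\cdot a}$, and exchanging the two halves of the column index turns it into $S_n$. So the queries $\varphi(a,b)$ and keys $\varphi(b,a)$ realize $G(S_n)$ in dimension $2\sqrt n-1$.

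If $n$ is an odd power of two, then $S_n$ is a principal submatrix of $S_{2n}$, and dimension $2\sqrt{2n}-1<3\sqrt n$ suffices. □
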